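\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmq}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\title{A short proof of Gherdaoui's quadratic obstructions\\ to small-time local controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gherdaoui proved that a two-input control-affine system is not small-time locally controllable at an equilibrium, with controls small in $W^{m,p}$, $m\geq1$, when some linear form annihilates an explicit family of Lie brackets and turns three quadratic brackets into a definite quadratic form. We give a short, self-contained proof of this theorem, including its drift estimate for small times and small controls.

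The proof uses no basis of the free Lie algebra and no estimate on infinite series of brackets. An integration by parts extracts the coercive term from the logarithm of the flow. The boundary terms are then bounded by taking commutators of this logarithm and its derivatives along the uncontrolled field. The argument applies to $C^\infty$ vector fields and, under the corresponding bracket assumptions, to any number of controls with unequal orders.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Definitions}
Let $f_0,f_1,f_2$ be $C^\infty$ vector fields near $0\in\R^d$, with $f_0(0)=0$. For a control $u=(u^1,u^2)$ on $(0,t)$, let $x(\cdot;u)$ be the solution of
\begin{equation}\label{syst}
x'=f_0(x)+u^1f_1(x)+u^2f_2(x),\qquad x(0)=0.
\end{equation}
It exists on $[0,t]$ when $t$ and $\|u\|_{L^1}$ are small. Superscripts on $u$ denote components, and subscripts denote primitives: $u_0:=u$ and $u_{j+1}(s):=\int_0^su_j$. Norms of controls are taken on $(0,t)$, and $\|u\|_{W^{m,p}}:=\sum_{j=0}^m\|u^{(j)}\|_{L^p}$.

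\begin{defi}[$W^{m,p}$-STLC, \cite{BM18,G}]
System \eqref{syst} is \emph{$W^{m,p}$-STLC} if the set $\{x(t;u);\ \|u\|_{W^{m,p}}\leq\rho\}$ is a neighborhood of $0$ for all $t,\rho>0$.
\end{defi}

\subsection{An illustrative example}
\begin{ex}\label{model}
For $k\geq1$ and $|\kappa|<2$, consider two chains of integrators feeding a last coordinate:
\[
y_1'=u^1,\quad z_1'=u^2,\qquad y_j'=y_{j-1},\quad z_j'=z_{j-1}\quad(2\leq j\leq k),\qquad w'=y_k^2+z_k^2+\kappa y_kz_k.
\]
Here $(y_k,z_k)=u_k$, so $w(t)\geq(1-|\kappa|/2)\int_0^t|u_k|^2$. No state with $w<0$ can be reached.
\end{ex}

\subsection{Drifts and obstructions}
For a general system, such an inequality can only be expected up to a term which is superlinear in the state.

\begin{defi}[Drift, \cite{BM,G}]
System \eqref{syst} has a \emph{drift} along $e\in\R^d$, parallel to a subspace $N$, with strength $\Delta\geq0$, as $(t,t^\alpha\|u\|_{W^{m,p}})\to0$, if there are a linear form $\PP$ with $\PP e>0$ and $\PP|_N=0$, and constants $c,\rho>0$ and $\beta>1$, such that
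\begin{equation}\label{drift}
\PP x(t;u)\geq c\Delta(u)-c|x(t;u)|^\beta
\end{equation}
whenever
\begin{equation}\label{regime}
0<t<\rho,\qquad t^\alpha\|u\|_{W^{m,p}}\leq\rho,\qquad\|u\|_{L^1}\leq\rho.
\end{equation}
\end{defi}

The last condition spells out the standing convention of \cite[Section 1.1]{G} that controls are small; see Remark \ref{small}. A drift rules out $W^{m,p}$-STLC. Indeed, for fixed $t<\rho$, all controls small enough in $W^{m,p}$ satisfy \eqref{regime}, while the target $-\delta e$ violates \eqref{drift} for small $\delta>0$.

\subsection{Algebraic notation}
We write $[f,g]:=\dd g\cdot f-\dd f\cdot g$, which is the commutator of $f$ and $g$ seen as differential operators. The \emph{order} of an iterated bracket of $f_0,f_1,f_2$ is the number of its factors other than $f_0$; thus $f_1$ and $f_2$ have order one. Set $Dh:=[h,f_0]$. By the Jacobi identity and $f_0(0)=0$,
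\begin{equation}\label{D}
D[g,h]=[Dg,h]+[g,Dh],\qquad (Dh)(0)=\dd f_0(0)\,h(0).
\end{equation}
The statement involves the following brackets of order two:
\[
W_j^i:=[D^{j-1}f_i,D^jf_i]\quad(j\geq1),\qquad
C_j:=(-1)^j\big[D^{\lceil j/2\rceil}f_1,D^{\lfloor j/2\rfloor}f_2\big]\quad(j\geq0).
\]

\subsection{Main result}
For analytic vector fields, the following statement is \cite[Theorem 1.22]{G}, where $M$ and $N$ are denoted by $\pi(k,m)$ and $\mathcal N_k^m(f)(0)$.

\begin{theorem}\label{main}
Let $k,m\geq1$ be integers, $M:=1+\lceil 2k/m\rceil$ and $\alpha:=\frac{M-2k}{M-1}$. Let $N\subset\R^d$ be spanned by the values at $0$ of
\begin{itemize}
\item the brackets of order $n$, for $1\leq n\leq M$ and $n\neq2$;
\item the brackets $D^lC_j$ with $j\leq2k-2$ and $D^lW_j^1,D^lW_j^2$ with $j\leq k-1$, for all $l\geq0$.
\end{itemize}
Assume that some linear form $\PP$ satisfies
\begin{equation}\label{BC}\tag{BC}
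\PP|_N=0,\qquad\big(\PP C_{2k-1}(0)\big)^2<\PP W_k^1(0)\cdot\PP W_k^2(0),
\end{equation}
and choose its sign so that $\PP W_k^1(0)>0$. Then there are $c,\rho>0$ such that, for every $p\in[1,\infty]$, condition \eqref{regime} implies
\begin{equation}\label{goal}
\PP x(t;u)\geq c\int_0^t|u_k|^2-c\,|x(t;u)|^{1+\frac1M}.
\end{equation}
Thus \eqref{syst} has a drift along $W_k^1(0)+W_k^2(0)$, parallel to $N$, with strength $\int_0^t|u_k|^2$, and it is not $W^{m,p}$-STLC.
\end{theorem}

\begin{rmq}\label{small}
We have $\|u\|_{L^1}\leq t^{1-1/p}\|u\|_{L^p}$. Moreover $\alpha\leq0$ if $m\geq2$, and $\alpha=\frac1{2k}$ if $m=1$. So, for $\rho\leq1$, the last condition in \eqref{regime} follows from the other two, unless $m=1$ and $p<\frac{2k}{2k-1}$. In that range the drift estimate is false without it; see Appendix \ref{app}.
\end{rmq}

\begin{ex}\label{model2}
In Example \ref{model}, $D^af_1=\partial_{y_{a+1}}$ and $D^af_2=\partial_{z_{a+1}}$ for $a<k$. For $a\geq k$, these fields are $\partial_w$ times a linear function of $(y,z)$. Hence brackets of order at least three vanish, $N=\{w=0\}$, $W_k^1=W_k^2=2\partial_w$ and $C_{2k-1}=\kappa\partial_w$. Condition \eqref{BC} holds with $\PP=w$.
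\end{ex}

\subsection{The strategy}
The state is close to $Z(0)$, where the vector field $Z$ is the truncated logarithm of the flow. The form $\PP$ only sees the quadratic part of $Z$. After an integration by parts, this part is a coercive integral in $u_k$, up to boundary terms involving $u_1(t),\dots,u_k(t)$.

The main point is to bound these terms. Vector fields that vanish at the origin form a Lie algebra, which contains $f_0$. So, if $Z(0)$ is small, then so is $[D^nZ,D^{n+1}Z](0)$. Applying $\PP$ to these vectors for $0\leq n<k$ gives, up to admissible errors, $k$ quadratic forms in the boundary terms. These forms have no common nontrivial zero, and the bound follows. An interpolation inequality then absorbs the truncation error.

\subsection{State of the art}
\subsubsection{For single-input systems}
The first obstructions are due to Sussmann \cite{Su} and Stefani \cite{St}. Beauchard and Marbach treated quadratic obstructions of every order \cite{BM18} and then built a general method \cite{BM}, continued in \cite{BM26} and surveyed in \cite{Mar}. The plan of combining a logarithm, a ``closed-loop'' bound on boundary terms and an interpolation inequality is theirs. The approximation of the state by $Z(0)$ is due to Beauchard, Le Borgne and Marbach \cite{BLM}, building on \cite{Mag,Chen,AG}. Lemma \ref{log} reproves the form of it that we need.

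\subsubsection{For multi-input systems}
Definiteness conditions of the type \eqref{BC} appear in \cite{HL,GLMP}. The only earlier proof of Theorem \ref{main} known to us is Gherdaoui's \cite{G}, which follows the method of \cite{BM}. That paper also mentions an extension to more controls in its author's thesis, and suggests that analyticity might be removed, as is done in \cite{BM} for one control.

The proof in \cite{G} expands $Z$ on a Hall basis, compares two families of coordinates, and sums the resulting series in analytic norms using two propositions of \cite{BM}. Here the identity \eqref{ibp} replaces these steps. Integrating a second-order term by parts is an old idea \cite{Goh}; it is used on kernels for the Schr\"odinger equation in \cite{Bo,G2}.

For the boundary terms, \cite{BM,G} first prove linear independence and transversality properties of brackets, then choose new linear forms and expand the state again at a lower order. The independence is proved by forming $[D^nh,D^{n+1}h]$ for a hypothetical relation $h(0)=0$; see \cite[Lemma 3.4]{G}. We borrow this commutator. Our observation is that applying it to $Z$ itself gives the estimate directly, with the same form $\PP$ and the same expansion.

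\subsection{Structure of the article}
Section \ref{s2} restates the assumption and constructs the logarithm. Section \ref{s3} proves Theorem \ref{main}. Section \ref{s4} extends it to controls with unequal orders, and the appendix justifies Remark \ref{small}. The proofs do not rely on any result from the works cited above.

\section{Requirements for the proof}\label{s2}

Multiplying the $f_i$ by a cutoff function equal to $1$ near $0$, we may assume that they have compact support. By Gr\"onwall's lemma, this does not affect the trajectory when $t\leq1$ and $\|u\|_{L^1}$ is small. Let $u\in W^{m,1}$, and set
\[
x:=x(t;u),\qquad\ep:=\|u\|_{L^1},\qquad E:=\ep|x|+\ep^{M+1},\qquad\lambda(h):=\PP h(0).
\]
The symbol $O(\cdot)$ is uniform in $t\leq1$ and in $u$, for $\ep$ small. For vector fields, it refers to each $C^q$ norm. Note that $M\geq2$.

\subsection{The bracket condition}
\begin{lm}\label{alg}
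Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
\item[\rm(H1)] $\lambda$ vanishes on the brackets of order $n$, for $1\leq n\leq M$ and $n\neq2$;
\item[\rm(H2)] $\lambda(D^l[D^af_i,D^bf_j])=0$ for $i,j\in\{1,2\}$, $l\geq0$ and $a+b\leq2k-2$;
\item[\rm(H3)] the form $Q(\xi):=\lambda[F_\xi,DF_\xi]$, where $F_\xi:=\sum_i\xi^iD^{k-1}f_i$, is positive definite on $\R^2$.
\end{enumerate}
\end{lm}

\begin{proof}
(H1) is part of \eqref{BC}. Denote by $\gamma_{ij}(a,b,l)$ the quantity in (H2). By \eqref{D},
\begin{equation}\label{pascal}
\gamma_{ij}(a+1,b,l)+\gamma_{ij}(a,b+1,l)=\gamma_{ij}(a,b,l+1).
\end{equation}
We argue by induction on $n=a+b\leq2k-2$. For fixed $i,j,l$, the values with $a+b=n$ agree up to sign, by \eqref{pascal} and the induction hypothesis (for $n=0$ there is only one). One of them is zero: it is $\pm\lambda(D^lC_n)$ if $i\neq j$, it is $\lambda(D^lW^i_{(n+1)/2})$ if $i=j$ and $n$ is odd, and it is the one with $a=b$ if $i=j$ and $n$ is even. This proves (H2).

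Now \eqref{pascal} gives $\gamma_{12}(k-1,k,0)=-\gamma_{12}(k,k-1,0)=\lambda(C_{2k-1})$. Hence
\[
Q(\xi)=\lambda(W_k^1)(\xi^1)^2+2\lambda(C_{2k-1})\xi^1\xi^2+\lambda(W_k^2)(\xi^2)^2,
\]
which is positive definite by \eqref{BC}.
\end{proof}

\subsection{Transport by the free flow}
For $i\in\{1,2\}$ and $a\geq0$, let $g_{i,a}(\tau):=(e^{\tau f_0})_*D^af_i$ be the push-forward of $D^af_i$ by the flow of $f_0$. We call these \emph{transported fields}. They satisfy
\[
\partial_\tau g_{i,a}=Dg_{i,a}=g_{i,a+1}.
\]

\begin{lm}\label{transport}
\begin{enumerate}
\item[\rm(a)] For $1\leq n\leq M$ and $n\neq2$, $\lambda$ vanishes on every iterated bracket of $n$ transported fields, taken at arbitrary times $\tau_1,\dots,\tau_n$.
\item[\rm(b)] For $a+b\leq2k-2$ and all $\tau$, one has $\lambda[g_{i,a}(\tau),g_{j,b}(\tau)]=0$.
\end{enumerate}
\end{lm}

\begin{proof}
Since $f_0(0)=0$, the Taylor polynomial of degree $q$ of $Dh$ at the origin depends only on that of $h$. The Taylor polynomial of $g_{i,a}(\tau)$ therefore solves a finite-dimensional linear equation with constant coefficients, and is an entire function of $\tau$. So the quantities in (a) and (b) are entire functions of the times. All their derivatives at time zero vanish, by (H1) and (H2) respectively.
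\end{proof}

\subsection{An approximate formula for the state}
Set $g(s):=\sum_iu^i(s)\,g_{i,0}(t-s)$ and $G(s):=\int_0^sg$.

\begin{lm}\label{log}
There are vector fields
\[
Z_1=G(t),\qquad Z_2=\frac12\int_0^t[G,g],\qquad Z_3,\ \dots,\ Z_M
\]
with the following properties. Each $Z_n$ is a finite linear combination, with universal coefficients, of integrals over subsets of $[0,t]^n$ of iterated brackets of $g(s_1),\dots,g(s_n)$. In particular, $Z_n=O(\ep^n)$. The sum $Z:=Z_1+\dots+Z_M$ satisfies
\begin{equation}\label{state}
Z(0)=x+O(E).
\end{equation}
\end{lm}

\begin{proof}
The curve $\tilde x(s):=e^{(t-s)f_0}(x(s;u))$ goes from $0$ to $x$ and is an integral curve of the time-dependent field $g$. Thus, for smooth $\varphi$,
\[
\varphi(\tilde x(s))=\varphi(0)+\int_0^s(g(\sigma)\varphi)(\tilde x(\sigma))\,\dd\sigma.
\]
Define differential operators by $S_0:=1$ and $S_{n+1}(s):=\int_0^sS_n(\sigma)g(\sigma)\,\dd\sigma$. Iterating this identity, starting from $\varphi=\id$, gives
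\begin{equation}\label{chen}
x=\sum_{n=1}^M\big(S_n(t)\,\id\big)(0)+O(\ep^{M+1}).
\end{equation}
With a formal parameter $\nu$, put $S:=\sum_{n\geq0}\nu^nS_n$ and $L:=\log S=\sum_{n\geq1}\nu^nL_n$. Since $S'=\nu Sg$, Duhamel's formula for the derivative of an exponential yields
\[
\nu g=e^{-L}(e^L)'=\int_0^1e^{-\theta L}L'e^{\theta L}\,\dd\theta=L'-\tfrac12[L,L']+\tfrac16[L,[L,L']]-\cdots.
\]
Hence $L_1'=g$ and $L_2'=\frac12[G,g]$. More generally, for $n\geq2$, $L_n'$ is a combination of brackets of the $L_j$ and $L_j'$ with $j<n$, whose indices add up to $n$. By induction, $Z_n:=L_n(t)$ has the stated form.

Since $S=e^L$, the operators $\sum_{n=1}^MS_n(t)$ and $\sum_{j=1}^MZ^j/j!$ differ by a finite combination of products $Z_{n_1}\cdots Z_{n_j}$ with $n_1+\dots+n_j>M$. Moreover, for $j\geq2$,
\[
(Z^j\id)(0)=\dd(Z^{j-1}\id)(0)\,Z(0)=O(\ep|Z(0)|).
\]
So \eqref{chen} becomes $x=Z(0)+O(\ep|Z(0)|+\ep^{M+1})$. For small $\ep$, this gives first $Z(0)=O(|x|+\ep^{M+1})$, and then \eqref{state}.
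\end{proof}

\section{The obstruction in the symmetrical case}\label{s3}

We keep track of the strength of the drift and of the boundary terms together, by setting
\[
U=(U_1,\dots,U_k):=(u_1(t),\dots,u_k(t)),\qquad\Gamma:=\|u_k\|_{L^2}^2+|U|^2.
\]

\subsection{Quadratic part of the logarithm}
Consider the time-dependent vector fields
\[
A(s):=\sum_i\sum_{a=0}^{k-1}u^i_{a+1}(s)\,g_{i,a}(t-s),\qquad
B(s):=\sum_i\int_0^su_k^i(\sigma)\,g_{i,k}(t-\sigma)\,\dd\sigma.
\]
The derivative of $A$ telescopes to $g-B'$, so $G=A+B$. Since $\|u_k\|_{L^1}\leq\sqrt{t\Gamma}$, we have, for every $q$,
\begin{equation}\label{AB}
A(t)=O(\sqrt\Gamma),\qquad\sup_{s\leq t}\|B(s)\|_{C^q}\leq\int_0^t\|B'\|_{C^q}=O(\sqrt{t\Gamma}).
\end{equation}

\begin{lm}\label{dominant}
One has $\displaystyle\PP x=\frac12\int_0^tQ(u_k)+O(\sqrt t\,\Gamma+E)$.
\end{lm}

\begin{proof}
By Lemmas \ref{log} and \ref{transport}(a), $\PP x=\lambda(Z_2)+O(E)=\frac12\int_0^t\lambda[G,g]+O(E)$. From $G=A+B$ and $g=A'+B'$, we get
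\begin{equation}\label{ibp}
[G,g]=[A,g]+[A,B']+[B,B']+[B,A]'.
\end{equation}
By Lemma \ref{transport}(b), $\lambda[A,g]=0$, and only the terms of $A$ with $a=k-1$ contribute to $\lambda[A,B']$. Thus, at time $s$,
\[
\lambda[A,B']=\sum_{i,j}u_k^iu_k^j\,\lambda[g_{i,k-1}(t-s),g_{j,k}(t-s)]=Q(u_k)+O(t|u_k|^2).
\]
By \eqref{AB}, the integrals of the last two terms of \eqref{ibp} are $O(\sqrt t\,\Gamma)$.
\end{proof}

\subsection{Closed-loop estimate}
\begin{lm}\label{loop}
One has $|U|^2=O(\sqrt t\,\Gamma+E)$.
\end{lm}

\begin{proof}
Let $0\leq n<k$. The fields $D^nZ$ and $D^{n+1}Z$ are $O(\ep)$, and by \eqref{D} their values at the origin are $O(|Z(0)|)$. By the definition of the bracket and \eqref{state},
\[
\lambda[D^nZ,D^{n+1}Z]=O(\ep|Z(0)|)=O(E).
\]
Expand the left-hand side. The field $[D^nZ_j,D^{n+1}Z_l]$ is a combination of integrals of brackets of $j+l$ transported fields. It is annihilated by $\lambda$ if $3\leq j+l\leq M$, by Lemma \ref{transport}(a), and it is $O(\ep^{M+1})$ if $j+l>M$. Hence $\lambda[D^nZ_1,D^{n+1}Z_1]=O(E)$. Now $Z_1=A(t)+B(t)$, where
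\[
A(t)=A_U:=\sum_i\sum_{a=1}^kU_a^i\,D^{a-1}f_i.
\]
Using \eqref{AB}, we obtain
\begin{equation}\label{qn}
q_n(U):=\lambda[D^nA_U,D^{n+1}A_U]=O(\sqrt t\,\Gamma+E).
\end{equation}

The $q_n$ are fixed quadratic forms on $(\R^2)^k$. Given any $U\neq0$ in this space, let $n\geq0$ be the least integer with $\xi:=U_{k-n}\neq0$. Then $D^nA_U-F_\xi$ is a combination of the $D^af_i$ with $a\leq k-2$, so $q_n(U)=Q(\xi)>0$ by (H2) and (H3). Therefore $\sum_{n<k}|q_n|$ has a positive minimum on the unit sphere. By homogeneity, $|U|^2=O(\sum_{n<k}|q_n(U)|)$, and \eqref{qn} concludes the proof.
\end{proof}

\subsection{Interpolation inequality}
\begin{lm}\label{interp}
One has $\ep^{M+1}=O\big((\ep+t^\alpha\|u\|_{W^{m,1}})^{M-1}\,\Gamma\big)$.
\end{lm}

\begin{proof}
We first recall the proof of a classical inequality of Gagliardo--Nirenberg type \cite{Ni}: there is $K=K(k,m)\geq1$ such that
\begin{equation}\label{GN}
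\ep\leq K\big(h^{-k}\|u_k\|_{L^1}+h^m\|u^{(m)}\|_{L^1}\big)\qquad\text{for }0<h\leq t.
\end{equation}
On $(0,1)$, one has $\|\varphi^{(k)}\|_{L^1}\leq C(\|\varphi\|_{L^1}+\|\varphi^{(k+m)}\|_{L^1})$, by Taylor's formula and the equivalence of norms on polynomials of degree less than $k+m$. Cut $(0,t)$ into equal intervals with length in $[h/2,h]$, apply the rescaled inequality to $\varphi=u_k$ on each of them, and add. This gives \eqref{GN}.

If $\ep\leq2|U_1|$, then $\ep^{M+1}\leq4\ep^{M-1}\Gamma$ and the lemma holds. Assume that $\ep>2|U_1|$. Comparing $u$ with its mean value gives $\ep\leq|U_1|+t\|u'\|_{L^1}$, so
\[
0<\ep\leq H:=2t\|u\|_{W^{m,1}}.
\]
Take $h:=t\,(\ep/(KH))^{1/m}$ in \eqref{GN}. As $t^m\|u^{(m)}\|_{L^1}\leq H/2$, the last term contributes at most $\ep/2$. Thus $\ep\leq2Kh^{-k}\sqrt{t\Gamma}$. Since $2k/m\leq M-1$ and $H/\ep\geq1$, squaring gives $\ep^2=O(t^{1-2k}(H/\ep)^{M-1}\Gamma)$. This reads
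\[
\ep^{M+1}=O\big(t^{M-2k}\|u\|_{W^{m,1}}^{M-1}\,\Gamma\big),
\]
and $M-2k=\alpha(M-1)$.
\end{proof}

\begin{rmq}
The first case is what makes the result uniform in $t$. For $p<\infty$, constant controls show that the bound $\ep^{M+1}\leq Ct^{M-2k}\|u\|_{W^{m,p}}^{M-1}\|u_k\|_{L^2}^2$ of \cite[Lemma 3.6]{G} cannot hold with $C$ independent of $t$.
\end{rmq}

\subsection{Proof of the drift}
\begin{proof}[Proof of Theorem \ref{main}]
By (H3), there is $c>0$ with $Q(\xi)\geq4c|\xi|^2$. Lemmas \ref{dominant} and \ref{loop} give a constant $C$ such that
\[
\PP x\geq2c\,\Gamma-C\big(\sqrt t\,\Gamma+\ep|x|+\ep^{M+1}\big).
\]
By Young's inequality, $C\ep|x|\leq c|x|^{1+1/M}+O(\ep^{M+1})$. Assume \eqref{regime} with $\rho\leq1$ small. Then $\|u\|_{W^{m,1}}\leq\|u\|_{W^{m,p}}$, so Lemma \ref{interp} gives $\ep^{M+1}=O(\rho\,\Gamma)$. Hence
\[
\PP x\geq\big(2c-O(\sqrt\rho)\big)\Gamma-c|x|^{1+\frac1M},
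\]
and \eqref{goal} follows for $\rho$ small enough.
\end{proof}

\section{The obstruction in the asymmetrical case}\label{s4}

\subsection{Statement}
Consider now $x'=f_0(x)+\sum_{i=1}^ru^if_i(x)$, $x(0)=0$, with $C^\infty$ vector fields and $f_0(0)=0$. For $1\leq i\leq r$, fix integers $k_i,m_i\geq1$ and set
\[
M_i:=1+\lceil2k_i/m_i\rceil,\qquad\alpha_i:=\frac{M_i-2k_i}{M_i-1},\qquad M:=\max_iM_i.
\]

\begin{theorem}\label{asym}
Let $\PP$ be a linear form such that $\lambda(h):=\PP h(0)$ satisfies:
\begin{enumerate}
\item[\rm(H1$'$)] $\lambda$ vanishes on the brackets of order $n$, for $1\leq n\leq M$ and $n\neq2$, in which each $f_i$ with $i\geq1$ occurs at most $M_i$ times;
\item[\rm(H2$'$)] $\lambda(D^l[D^af_i,D^bf_j])=0$ for $i,j\geq1$, $l\geq0$ and $a+b\leq k_i+k_j-2$;
\item[\rm(H3$'$)] $Q(\xi):=\lambda[F_\xi,DF_\xi]$, where $F_\xi:=\sum_i\xi^iD^{k_i-1}f_i$, is positive definite on $\R^r$.
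\end{enumerate}
Then there are $c,\rho>0$ such that, for all $p_1,\dots,p_r\in[1,\infty]$,
\[
\PP x(t;u)\geq c\sum_i\int_0^t(u^i_{k_i})^2-c\,|x(t;u)|^{1+\frac1M}
\]
whenever $0<t<\rho$, $\|u\|_{L^1}\leq\rho$ and $t^{\alpha_i}\|u^i\|_{W^{m_i,p_i}}\leq\rho$ for each $i$. In particular, the system is not STLC with controls small in $\prod_iW^{m_i,p_i}$.
\end{theorem}

\begin{rmq}
Let $r=2$. The proof of Lemma \ref{alg} derives (H2$'$) from the vanishing of $\lambda$ on the $D^lC_j$ with $j\leq k_1+k_2-2$ and on the $D^lW_j^i$ with $j<k_i$. It also shows that the coefficients of $Q$ are then $\lambda(W^1_{k_1})$, $\pm2\lambda(C_{k_1+k_2-1})$ and $\lambda(W^2_{k_2})$. We thus recover \cite[Theorem 4.1]{G} in the range $M_2\leq M_1$ required by the expansion on which it rests, \cite[Proposition 4.7]{G}. Here we read that theorem with each control weighted by its own exponent, and with all the $D^lW_j^i$, $j<k_i$, among the annihilated brackets.
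\end{rmq}

\subsection{Proof of the drift}
\begin{proof}[Proof of Theorem \ref{asym}]
In the definitions of $A$, $B$, $U$ and $A_U$, replace $k$ by $k_i$ in the terms of index $i$. Read $u_k$ as $(u^i_{k_i})_i$. Put $\ep_i:=\|u^i\|_{L^1}$ and $E:=\ep|x|+\sum_i\ep_i^{M_i+1}$. Since $\ep^{M+1}=O(E)$, Lemma \ref{log} still holds.

The proof of Lemma \ref{transport} now gives (b) for $a+b\leq k_i+k_j-2$, and (a) for the brackets in which each index $i$ occurs at most $M_i$ times. Part (a) was used twice, in Lemmas \ref{dominant} and \ref{loop}, to discard integrals of brackets. A bracket in which $i$ occurs more than $M_i$ times carries more than $M_i$ factors $u^i$. Its integral is therefore $O(\ep_i^{M_i+1})=O(E)$, and may still be discarded.

In Lemma \ref{dominant}, $\lambda[A,g]=0$ because $a\leq k_i-1\leq k_i+k_j-2$. Only $a=k_i-1$ contributes to $\lambda[A,B']$, because otherwise $a+k_j\leq k_i+k_j-2$.

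In Lemma \ref{loop}, use $0\leq n<\max_ik_i$, and set $U^i_a:=0$ for $a\leq0$. Given $U\neq0$, choose the least $n$ with $\xi:=(U^i_{k_i-n})_i\neq0$. Then $D^nA_U-F_\xi$ is a combination of the $D^af_i$ with $a\leq k_i-2$, so again $q_n(U)=Q(\xi)>0$.

Both lemmas therefore hold as stated. Lemma \ref{interp}, applied to each $u^i$ with $(k_i,m_i)$, gives $\ep_i^{M_i+1}=O(\rho\,\Gamma)$. The proof ends as that of Theorem \ref{main}.
\end{proof}

\appendix
\section{Postponed proof: the controls must be small}\label{app}

Let $k\geq1$, $m=1$ and $1\leq p<\frac{2k}{2k-1}$, so that $M=2k+1$ and $\alpha+\frac1p-1>0$. We construct a polynomial system which satisfies \eqref{BC}, but for which \eqref{drift} fails if the condition $\|u\|_{L^1}\leq\rho$ is dropped.

Let $P$ be the Taylor polynomial of degree $2k+1$ of $\arcsin$ at $0$. In Example \ref{model}, replace the state $y_1$ by two states $\eta,\zeta$, write $y_1:=P(\eta)$ in the other equations, and take
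\[
\eta'=(1-\zeta)u^1,\qquad\zeta'=\eta u^1,\qquad w'=y_k^2+z_k^2-R\,\eta^{2k+2},
\]
where $R>0$. The fields are tangent to the cylinder $(\eta,\zeta)=(\sin\theta,1-\cos\theta)$, so their brackets at $0$ can be computed with $\theta$ as a coordinate. Then $f_1=\partial_\theta$, and the other fields have no $\partial_\theta$ component. The field $f_0$ differs by $O(\theta^{2k+2})$ from that of Example \ref{model} with $y_1=\theta$ and $\kappa=0$. Brackets of order at most $2k+1$ therefore have the same values at $0$ in both systems. By Example \ref{model2}, \eqref{BC} holds with $\PP=w$, and $N=\{\zeta=w=0\}$.

Take the constant control $u=(2\pi/t,0)$. Then $t^\alpha\|u\|_{W^{1,p}}=2\pi t^{\alpha+1/p-1}\to0$ as $t\to0$. We have $\eta(t)=\zeta(t)=0$, and all the other states are $O(t)$. If $R$ is large enough, then $w(t)\leq-t$ for all $t\leq1$, because $y_k$ is bounded independently of $R$ and $\sin^{2k+2}$ has positive mean. Any linear form which vanishes on $N$ and is positive on $\partial_w$ is thus at most $-c't$ at $x(t;u)$, for some $c'>0$. Since $|x(t;u)|^\beta=O(t^\beta)$, this contradicts \eqref{drift} for every $\beta>1$.

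\begin{thebibliography}{99}
\bibitem{AG} A. Agrachev and R. Gamkrelidze, The exponential representation of flows and the chronological calculus, \emph{Mat. Sb.} 107 (1978), 467--532.
\bibitem{BLM} K. Beauchard, J. Le Borgne and F. Marbach, On expansions for nonlinear systems: error estimates and convergence issues, \emph{C. R. Math.} 361 (2023), 97--189.
\bibitem{BM18} K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} 264 (2018), 3704--3774.
\bibitem{BM} K. Beauchard and F. Marbach, A unified approach of obstructions to small-time local controllability for scalar-input systems, arXiv:2205.14114.
\bibitem{BM26} K. Beauchard and F. Marbach, Some quartic control results for scalar-input systems, arXiv:2608.28582.
\bibitem{Bo} M. Bournissou, Quadratic behaviors of the 1D linear Schr\"odinger equation with bilinear control, \emph{J. Differential Equations} 351 (2023), 324--360.
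\bibitem{Chen} K.-T. Chen, Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula, \emph{Ann. of Math.} 65 (1957), 163--178.
\bibitem{G} T. Gherdaoui, Quadratic obstructions to small-time local controllability for multi-input systems, arXiv:2412.17384 (numbering of the August 2025 version).
\bibitem{G2} T. Gherdaoui, Quadratic obstructions to small-time local controllability for the multi-input bilinear Schr\"odinger equation, arXiv:2502.14999.
\bibitem{GLMP} L. Giraldi, P. Lissy, C. Moreau and J.-B. Pomet, Necessary conditions for local controllability of a particular class of systems with two scalar controls, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 4.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, \emph{SIAM J. Control} 4 (1966), 716--731.
\bibitem{HL} R. Hirschorn and A. Lewis, Geometric local controllability: second-order conditions, \emph{Proc. 41st IEEE Conference on Decision and Control}, 2002.
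\bibitem{Mag} W. Magnus, On the exponential solution of differential equations for a linear operator, \emph{Comm. Pure Appl. Math.} 7 (1954), 649--673.
\bibitem{Mar} F. Marbach, \emph{Small-time local controllability of nonlinear ODEs}, habilitation thesis, Universit\'e PSL, 2026, arXiv:2612.49070.
\bibitem{Ni} L. Nirenberg, On elliptic partial differential equations, \emph{Ann. Scuola Norm. Sup. Pisa} 13 (1959), 115--162.
\bibitem{St} G. Stefani, On the local controllability of a scalar-input control system, in \emph{Theory and Applications of Nonlinear Control Systems}, North-Holland, 1986, 167--179.
\bibitem{Su} H. Sussmann, Lie brackets and local controllability: a sufficient condition for scalar-input systems, \emph{SIAM J. Control Optim.} 21 (1983), 686--713.
\end{thebibliography}
\end{document}
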